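\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\smallskip\noindent{\it #1.} }{\hfill$\square$\par\medskip}
\providecommand{\binom}[2]{{#1\choose #2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\aRS}{\alpha_{\mathrm{RS}}}

\begin{document}

\title[Exact Vertex Covers throughout the Replica Symmetric Phase]{Exact Solution of Random Vertex Cover Problems in Linear Time throughout the Replica Symmetric Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimum vertex covers are investigated on random graphs with an arbitrary degree distribution of finite mean. We prove that, whenever the replica symmetric solution is strictly linearly stable, a linear-time algorithm based on belief propagation finds an exactly minimum cover with high probability. The minimum covers then form a single cluster. When the solution is unstable, the replica symmetric formula is false. Linear stability therefore gives the true phase boundary for every degree distribution, and no discontinuous transition of the ground states precedes it. The solvable region is strictly larger than those of leaf removal and linear-programming relaxation, and we determine the latter exactly. It contains ensembles on which the integrality gap is arbitrarily close to two and a prescribed level of the sum-of-squares hierarchy fails.
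\end{abstract}

\noindent{\it Keywords\/}: average-case complexity, vertex cover, belief propagation, replica symmetry, interpolation method, scale-free networks

\section{Introduction}

An NP-hard problem can be easy for almost all inputs from a random ensemble. A classical example is the minimum vertex cover (min-VC) on Erd\H{o}s--R\'enyi graphs. Below average degree $\rme$, the leaf-removal (LR) algorithm deletes everything except a few cycles, and thus finds a true optimum~\cite{KS,AFP,BG}. Later optimality results for algorithms rest on the same mechanism for other degree distributions~\cite{JS}, or on decay of correlations for random weights~\cite{GNS}. In these cases the optimal value is determined by the local structure of the graph.

Spin-glass theory suggests a wider principle: the problem should be easy as long as replica symmetry (RS) holds. Erd\H{o}s--R\'enyi graphs cannot separate this principle from LR, because their RS solution becomes unstable at the same degree $\rme$~\cite{WH}. Takabe and Hukushima~\cite{TH} therefore compared LR, linear-programming (LP) relaxation and belief propagation (BP) for general degree distributions. With the cavity method they found scale-free ensembles whose RS solution is stable although its cover ratio exceeds one half. Neither LR nor LP can solve such ensembles, and they predicted that BP does. They also noted that stability is only a necessary condition, and asked whether a dynamical transition of one-step replica symmetry breaking (1RSB) comes first in some ensemble. A later study of an exact algorithm supports the principle beyond the LR threshold~\cite{TTH}. To our knowledge, neither the RS value nor the success of a polynomial-time algorithm has been proved where LP fails.

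In this paper we prove the principle for min-VC with every degree distribution of finite mean. In the whole stable region, a bounded number of BP iterations followed by two deletion steps finds a minimum cover with high probability, with no error term. We also show that the minimum covers form one cluster there, and that the RS formula fails as soon as its solution is unstable.

Where LP fails, no argument using only local structure can give this result. The bipartite double cover of the graph has the same local limit, but its cover ratio is the smaller LP value. Our proof first shows that the BP solution is surrounded by an energy barrier of extensive height. The barrier allows us to put a reward on distant configurations without spoiling the interpolation inequality, and this confines every optimum to a neighbourhood of the BP solution. A count of fixed points, accurate up to a constant factor, then excludes any improvement within the neighbourhood.

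Several tools are borrowed. The interpolation method for diluted systems goes back to~\cite{FL,BGT}, and we use its random-walk form~\cite{Salez,LO}. The convergence criterion on trees is an endogeny criterion known from~\cite{AB,JSh}; see also~\cite{CLR}. Our counting arguments are modelled on those for stopping sets of codes~\cite{OVZ} and for $k$-cores~\cite{CCKS}.

The plan of the paper is the following. The algorithm is defined in \sref{sec_def}, and \sref{sec_det} gives a condition for its optimality on an arbitrary graph. The main theorem is stated in \sref{sec_ran} and proved in \sref{sec_typ}. In \sref{sec_thr} we determine the thresholds of RS and LP. Examples follow in \sref{sec_ex}, and the last section is a summary. The count of fixed points is carried out in the Appendix.

\section{Definition of the problem and of the algorithm}\label{sec_def}

Let $G=(V,E)$ be a multigraph with $N$ vertices and $m$ half-edges. Edges and degrees $d_v$ are counted with multiplicity, and a vertex with a loop must be covered. For $U\subset V$, let $d(U)$ be its total degree and $\partial U$ its set of neighbours. Vertex covers are the complements of independent sets. The minimum cover ratio is thus $x_c^{\mathrm{IP}}(G)=1-\alpha(G)/N$, where $\alpha(G)$ is the independence number. The LP value $x_c^{\mathrm{LP}}(G)\le1/2$ is the minimum of $N^{-1}\sum_vx_v$ subject to $x_v\in[0,1]$ and $x_u+x_v\ge1$ on edges.

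At each step, LR selects an isolated vertex and deletes it, or selects a leaf and deletes it with its neighbour. The remainder is called the LR core. It has minimum degree at least two and does not depend on the order of the steps~\cite{BG}.

The zero-temperature form of BP is warning propagation (WP). A half-edge $h$ at a vertex $v$ receives a message $\xi_h\in\{0,1\}$, where the value 1 is a warning to cover $v$. Writing $\bar h$ for the other half of the edge, we define the outgoing message $\eta_h$, the number of warnings $n_v$ and the iteration by
\begin{equation}
\fl \eta_h(\xi)=\prod_{h'\ \mathrm{at}\ v,\ h'\ne h}(1-\xi_{h'}),\qquad
n_v(\xi)=\sum_{h\ \mathrm{at}\ v}\xi_h,\qquad
\xi^{t+1}_h=\eta_{\bar h}(\xi^t). \label{eq_wp}
\end{equation}
The pair $(\xi_h,\eta_h)$ is called the \emph{type} of $h$.

To \emph{prune} an independent set, we repeat the following step as long as possible: if some vertex is joined to the current set by exactly one edge, remove the other end of this edge from the set.

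The algorithm has parameters $T\in\mathbb{N}$ and $X\in(0,1)$.
\begin{enumerate}
\item Draw the $\xi^0_h$ independently with $\PP(\xi^0_h=1)=X$, run WP, and put
\[A_0=\{v:\ n_v(\xi^T)=n_v(\xi^{T+1})=0\}.\]
\item Prune $A_0$ to obtain $A_1$.
\item Run LR on $G_1=G-(A_1\cup\partial A_1)$. Let $L$ be the set of selected vertices and $R$ the vertex set of the core. If $G[R]$ is a disjoint union of cycles, let $I_R$ be a maximum independent set of it; otherwise let $I_R=\emptyset$. Return the complement of $A_1\cup L\cup I_R$.
\end{enumerate}
The set $A_0$ is independent, because a vertex with $n_v(\xi^T)=0$ warns all its neighbours at time $T+1$. Hence the output is always a cover. The running time is $O(T(N+m))$.

\section{Optimality of the algorithm for an arbitrary graph}\label{sec_det}

A \emph{decomposition} of $G$ is a partition $(A,C,F,R)$ of $V$, together with a perfect matching of $G[F]$, with the following properties: $A$ is independent, $C=\partial A$, each vertex of $C$ has at least two edges to $A$, and $G[R]$ has minimum degree at least two.

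\begin{lemma}\label{lem_dec}
Let $A'$ be obtained by pruning $L$ in $G_1$. There is a decomposition in which $A=A_1\cup A'$ and $R$ is the core of $G_1$. It satisfies $|A_1\cup L|=|A|+|F|/2$ and $|C\cap V(G_1)|\le|A'|$.
\end{lemma}

\begin{proof}
Let $(a_i,b_i)$ be the pairs deleted by LR, in order, where $a_i$ is the leaf. During pruning, the neighbourhood in $G_1$ of the current set $L'$ is $\{b_i:a_i\in L'\}$. Indeed, this holds for $L'=L$. If $b_i$ has exactly one edge to $L'$, this edge goes to $a_i$, so that $a_i$ leaves $L'$ and $b_i$ leaves its neighbourhood. We take for $F$ the union of the pairs with $a_i\notin A'$. Since $A_1$ and $A'$ are pruned, all the assertions follow.
\end{proof}

Consider the bipartite graph of edges between $A$ and $C$. A pair $(W,S)$ with $W\subset A$ and $S\subset C$ is \emph{closed} if all edges of this graph at $S$ end in $W$. We identify the pair with the bipartite graph it spans. A closed pair is \emph{reduced} if each vertex of $W$ has at least two edges to $S$.

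Every closed pair can be reduced as follows. While some $w\in W$ has at most one edge to $S$, delete $w$ together with its neighbour in $S$, if it has one. Let $(W^*,S^*)$ be the result and let $Z$ be the set of vertices $w$ deleted without a neighbour. Then
\begin{equation}
|W|-|S|=|Z|+|W^*|-|S^*|. \label{eq_red}
\end{equation}

\begin{theorem}\label{thm_det}
Suppose that the decomposition of Lemma~\ref{lem_dec} satisfies the following for some $K$.

(a) Every maximum independent set omits at most $K$ vertices of $A$.

(b) $G[R]$ and all reduced pairs with $|W|\le K$ are disjoint unions of cycles.

\noindent Then the algorithm returns a minimum cover. If each graph in (b) has at most $\ell$ edges, where $\ell\ge2$, then any two minimum covers are joined by a sequence of minimum covers in which consecutive members differ on at most $\ell$ vertices.
\end{theorem}

\begin{proof}
Let $I$ be a maximum independent set. The pair $(W,S)=(A\setminus I,C\cap I)$ is closed. By (a) and (b) we have $|W^*|=|S^*|$, so \eref{eq_red} gives
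\[
|I|=|A|-|Z|+|I\cap F|+|I\cap R|\le|A|+|F|/2+\alpha(G[R]).
\]
The right-hand side is $|A_1\cup L\cup I_R|$, which proves optimality.

Equality forces $Z=\emptyset$, and forces $I$ to contain one vertex of each pair in $F$. Each step of the reduction is therefore an exchange of a vertex of $S$ for a vertex of $W$, and it preserves independence. After these exchanges we replace $S^*$ by $W^*$, obtaining a set which contains $A$ and avoids $C$. Next we go through the pairs of $F$ in order, and replace $b_i$ by $a_i$ whenever $b_i$ is present. This is allowed because all other neighbours of $a_i$ lie in $C$ or are earlier vertices $b_j$. Finally we replace $I\cap R$ by $I_R$. Thus every $I$ is joined to $A_1\cup L\cup I_R$ by steps of size at most $\ell$.
\end{proof}

\section{Randomized min-VC and the main theorem}\label{sec_ran}

From now on $G$ is the configuration model, in which the $m$ half-edges are paired uniformly at random. We assume that the empirical degree distribution converges to $p=(p_k)$ and that $m/N\to c=\sum_kkp_k<\infty$. The trivial case $p_0+p_1=1$ is excluded. Put
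\[
\phi(x)=\sum_kp_kx^k,\qquad g(x)=\phi'(x)/c,
\]
and let $X\in(0,1)$ be the unique solution of $X=g(1-X)$. This value is used in the algorithm. The RS prediction for $\alpha(G)/N$ and its stability parameter are~\cite{TH}
\begin{equation}
\aRS=\phi(1-X)+\frac c2X^2,\qquad \kappa=g'(1-X). \label{eq_rs}
\end{equation}
For Poisson degrees, $\kappa<1$ means $c<\rme$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}\label{thm_main}
Suppose that $\kappa<1$, and fix $T$ sufficiently large in terms of $p$. Then the algorithm returns a minimum vertex cover of $G$ w.h.p., and $\alpha(G)/N\to\aRS$ in probability.

Moreover, there are constants $K$ and $\rho<1$ such that, for each $\ell\ge2$, the following holds with probability at least $1-K\rho^\ell-o(1)$. Any two minimum covers are joined by a sequence of minimum covers in which consecutive members differ on at most $\ell$ vertices.
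\end{theorem}

If $\sum_vd_v^2=O(N)$, then $G$ is simple with probability bounded away from zero~\cite{Janson}. In that case the theorem also holds for uniformly random simple graphs with the given degrees.

Our assumptions make the degrees uniformly integrable, which has the following deterministic consequence.
\begin{itemize}
\item[(U)] For each $r$ and $\epsilon>0$ there is $\theta>0$ such that, for large $N$, the vertices within distance $r$ of any set of at most $\theta N$ vertices have number and total degree at most $\epsilon N$.
\end{itemize}

\section{Typical performance analysis of the algorithm}\label{sec_typ}

Throughout this section and the Appendix, $\kappa<1$. We fix $\kappa'\in(\kappa,1)$ and $z>1$ with $z^2(1-X)<1$. The binary entropy function is denoted by $H$.

\subsection{WP on partial graphs}

The interpolation requires a family of \emph{partial graphs} $G(j,s)$. Order the half-edges uniformly at random. Pair the first $2j$ consecutively, give the next $s$ independent Bernoulli($X$) \emph{marks}, and call the others \emph{free}. A vertex carrying a mark 1 is \emph{blocked}, and independent sets must avoid blocked vertices. In WP, $\xi^t_h$ equals the mark on a marked half-edge and 0 on a free one, for all $t$. The set $A_0$ is defined as before and is still independent.

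We put $\Delta=\lceil m^{2/3}\rceil$ and consider only $(j,s)$ with at most $2\Delta$ free half-edges. This includes $G=G(m/2,0)$. An event is \emph{overwhelmingly likely} if it fails with probability $\rme^{-\Omega(N)}$, uniformly in $(j,s)$.

Let $N_{k,i}(\xi)$ count the vertices with $d_v=k$ and $n_v(\xi)=i$. We call $\xi$ \emph{$\theta$-typical} if
\[
\sum_{k,i}(k+1)\left|\frac{N_{k,i}(\xi)}N-p_k\binom kiX^i(1-X)^{k-i}\right|\le\theta .
\]
Since $g(1-X)=X$, the frequencies of the four types are then within $O(\theta)$ of those of two independent Bernoulli($X$) variables, for large $N$. A half-edge is \emph{unsettled} if $\xi_h^T\ne\xi_h^{T+1}$.

\begin{lemma}\label{lem_wp}
For fixed $T$ and $\theta>0$, it is overwhelmingly likely that $\xi^T$ is $\theta$-typical and that at most $(2c\kappa^T+\theta)N$ half-edges are unsettled.
\end{lemma}

\begin{proof}
We may assume that $2j/m\to\tau$. The local limit is the Galton--Watson tree with degree distribution $p$ in which each new half-edge is matched with probability $\tau$ and marked otherwise. On this tree, messages coming from disjoint branches are independent, and by induction each is Bernoulli($X$). For $u_t=\PP(\xi^t_h=1,\xi^{t+1}_h=0)$ we have $\PP(\xi^t_h=\xi^{t+1}_h=0)=1-X-u_t$. By convexity of $g$,
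\begin{equation}
u_{t+1}=\tau\{g(1-X)-g(1-X-u_t)\}\le\kappa u_t. \label{eq_u}
\end{equation}
A half-edge of the tree is thus unsettled with probability $2u_T\le2\kappa^T$.

For concentration, restrict each count to vertices having no vertex of degree above $K$ within distance $T+2$. By (U), this changes the counts by an arbitrarily small multiple of $N$ when $K$ is large. A restricted count changes by $O(1)$ under a transposition of the ordering, or under a change of one mark or initial message. Azuma's inequality completes the proof.
\end{proof}

\subsection{Closed pairs in a random bipartite graph}

A \emph{bipartite system} consists of $M$ left and $M$ right half-edges joined by a uniformly random bijection. Left half-edges are grouped into vertices $a\in A$ of degrees $d_a$, and right ones into vertices $v\in C$ of degrees $n_v\ge2$, where $|A|,|C|\le N$. Either side may have spare half-edges which belong to no vertex. A pair $(W,S)$ is closed if every half-edge of $S$ is matched to $W$. With $N_2=|\{v:n_v=2\}|$, the system is \emph{regular} if $M\ge cX(1-X)N/2$ and
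\begin{equation}
\fl \sum_{a\in A}d_a(d_a-1)\le\kappa'\frac{1-X}XM,\qquad
2N_2\le\kappa'\frac X{1-X}M,\qquad
\sum_{a\in A}z^{d_a}\le2N. \label{eq_reg}
\end{equation}
In our applications the left half-edges are those of type $(0,1)$, which lie at the vertices with $n_v=0$. The right ones are those of type $(1,0)$, which are the warnings at the vertices with $n_v\ge2$. For independent Bernoulli($X$) messages, $M/N$ tends to $cX(1-X)$. The three left-hand sides in \eref{eq_reg}, divided by $N$, tend to
\begin{equation}
c\kappa(1-X)^2,\qquad c\kappa X^2,\qquad \phi(z(1-X))\le1. \label{eq_slack}
\end{equation}
Thus \eref{eq_reg} holds in that case with a margin of order $N$.

We need an elementary estimate. Let $w_{v,i}\ge0$ satisfy $2\sum_vw_{v,2}\le B$, where $B=\Omega(N)$, and $\sum_v\sum_{i\ge3}w_{v,i}y_0^i=O(N)$ for a constant $y_0>0$. For $1\le\ell\le y_0^2B$, evaluation at $y=\sqrt{\ell/B}$ gives
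\begin{equation}
[y^\ell]\prod_v\Bigl(1+\sum_{i\ge2}w_{v,i}y^i\Bigr)\le\left(\frac{\rme B}\ell\right)^{\ell/2}\exp\{O(\ell^{3/2}N^{-1/2})\}. \label{eq_coef}
\end{equation}
If we keep only the terms that use some $i\ge3$, the bound is multiplied by $\sum_v\sum_{i\ge3}w_{v,i}y^i=O(\ell^{3/2}N^{-1/2})$.

\begin{lemma}\label{lem_bip}
There are $\epsilon_0>0$ and $\rho<1$ such that the following holds uniformly over regular systems, for large $N$.

(a) The expected number of reduced pairs with $|W|\le\epsilon_0N$ and at least $\ell$ edges is $O(\rho^\ell)$. The expected number of reduced pairs with $|W|\le\epsilon_0N$ which are not disjoint unions of cycles is $O(N^{-1/2})$.

(b) For each $\epsilon\in(0,\epsilon_0)$ there are $\delta,\gamma>0$ such that, with probability at least $1-\rme^{-\gamma N}$, all closed pairs with $\epsilon N\le|W|\le\epsilon_0N$ satisfy $|S|\le|W|-\delta N$.
\end{lemma}

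\begin{proof}
By Jensen's inequality, $d(W)\le|W|\log_z(2N/|W|)$. Hence $d(W)/N$ is small when $|W|/N$ is small.

(a) A reduced pair with $\ell$ edges is specified by $\ell$ half-edges on each side. The numbers of choices are bounded by \eref{eq_coef}, with $w_{a,i}=\binom{d_a}i$ on the left and $w_{v,i}=\mathbf{1}\{n_v=i\}$ on the right. By \eref{eq_reg} we may take two values of $B$ whose product is $(\kappa'M)^2$. The chosen sets are matched to each other with probability
\[
\binom M\ell^{-1}\le3\sqrt\ell\,(\ell/\rme)^\ell(M-\ell)^{-\ell}.
\]
The expected number is therefore at most $3\sqrt\ell\,\kappa'^{\,\ell}\exp\{O(\ell^{3/2}N^{-1/2})\}$. Since $\ell\le d(W)$, this is $O(\rho^\ell)$ if $\epsilon_0$ is small. A reduced pair which is not a union of cycles has a vertex of degree at least three, which gives the further factor $O(\ell^{3/2}N^{-1/2})$. Summation over $\ell$ proves (a).

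(b) Define the \emph{closure} of $U\subset A$ by repeatedly adding a vertex $a$ whenever some $v\in C$ has one half-edge matched to $a$ and all others matched to the current set. Undoing the reduction shows that $W$ lies in the closure of $Z\cup W^*$. By (a), outside an event of probability $O(\rho^{\delta N})$, every closed pair under consideration has $|S^*|\le\delta N$. If also $|S|>|W|-\delta N$, then $|Z\cup W^*|\le2\delta N$ by \eref{eq_red}. It remains to show that no set $U$ of at most $2\delta N$ vertices has a closure of size $\epsilon N$ or more.

Fix $U$ and call its vertices infected. At each step, reveal the partner of an unrevealed half-edge of an infected vertex. If this leaves a right vertex with exactly one unrevealed half-edge, reveal the partner of that half-edge too, and infect its vertex. When the process stops, the infected set contains the closure.

Let $Y_i$ be the number of unrevealed half-edges of the vertex newly infected at step $i$, or 0 if there is none. At most $N_2+i$ right vertices have exactly two unrevealed half-edges at that step. For $i\le\epsilon_0N$ and small $\epsilon_0$, conditionally on the past,
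\[
\E Y_i\le\frac{2(N_2+i)\sum_ad_a(d_a-1)}{(M-2i)^2}\le\kappa',\qquad \E z^{Y_i/2}=O(1).
\]
Put $i_0=\lfloor\epsilon N/2\rfloor$ and take $\delta<\epsilon/4$ so small that $d(U)\le(1-\kappa')i_0/2$. Each step infects at most one vertex. A closure of size $\epsilon N$ thus requires at least $i_0$ steps, and hence $\sum_{i\le i_0}Y_i\ge(1+\kappa')i_0/2$. By Chernoff's bound this has probability at most $\rme^{-\gamma'N}$, where $\gamma'>0$ does not depend on $\delta$. For small $\delta$ there are fewer than $\rme^{\gamma'N/2}$ sets $U$.
\end{proof}

The constant $\epsilon_0$ is fixed from now on.

\subsection{Energy barrier around the WP solution}

For $W\subset A_0$, let $S(W)$ be the set of unblocked vertices in $\partial A_0$ all of whose neighbours in $A_0$ lie in $W$.

\begin{lemma}\label{lem_bar}
For each $\epsilon\in(0,\epsilon_0)$ there is $\delta\in(0,\epsilon)$ such that, for every large fixed $T$, it is overwhelmingly likely that
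\begin{equation}
\fl |S(W)|\le|W|-\delta N\quad\mbox{for all }W\subset A_0\mbox{ with }\epsilon N\le|W|\le\epsilon_0N. \label{eq_bar}
\end{equation}
\end{lemma}

\begin{proof}
We take a union bound over approximate fixed points. Below, $o_\theta(1)$ tends to zero when $N\to\infty$ and then $\theta\to0$. For a fixed $\theta$-typical $\xi$, let $\mathcal{C}_\xi$ be the event that $\xi$ agrees with all marks and that $\xi_h=\eta_{\bar h}(\xi)$ for all but $\theta N$ matched half-edges. We claim that
\begin{equation}
\sum_{\xi\ \theta\mbox{-}\mathrm{typical}}\PP(\mathcal{C}_\xi)\le\rme^{o_\theta(1)N}. \label{eq_union}
\end{equation}

Read the types along the random ordering of half-edges. The resulting sequence is uniform among $\rme^{2mH(X)+o_\theta(1)N}$ sequences. We count those allowed by $\mathcal{C}_\xi$. There are $\rme^{mH(X)+o_\theta(1)N}$ choices for the first coordinates. Given these, the second coordinates at matched and free positions have $\rme^{o_\theta(1)N}$ choices. Suppose that $k$ first coordinates at marked positions equal 1. The totals of the two coordinates agree up to $O(\theta N)$, both overall and on matched positions. Hence $k+O(\theta N)$ second coordinates at marked positions equal 1, which leaves at most $\binom sk\rme^{o_\theta(1)N}$ choices. The marks agree with $\xi$ with probability $X^k(1-X)^{s-k}\le\binom sk^{-1}$. Consequently $\PP(\mathcal{C}_\xi)\le\rme^{-mH(X)+o_\theta(1)N}$. There are at most $\rme^{mH(X)+o_\theta(1)N}$ typical vectors, and \eref{eq_union} follows.

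Apply Lemma~\ref{lem_bip}(b) with $\epsilon/2$, and denote its constants by $3\delta\le\epsilon$ and $\gamma$. Choose $K$ so that the vertices of degree above $K$ have total degree at most $\delta N$. For a typical $\xi$, form a system from the half-edges of types $(0,1)$ and $(1,0)$, with vertex sets $\{v:n_v=0,\,d_v\le K\}$ and $\{v:n_v\ge2\}$. Pad the smaller side with spare half-edges. By \eref{eq_slack}, the system is regular if $\theta$ is small.

The event $\mathcal{C}_\xi$ is invariant under permutations of half-edges which preserve types. Conditionally on it, the edges between the two sides therefore form a uniform partial matching given their number. Its uniform completion is a uniform bijection, and completion only adds closed pairs. So the conclusion of Lemma~\ref{lem_bip}(b) fails with conditional probability at most $\rme^{-\gamma N}$. Take $\theta$ so small that this outweighs \eref{eq_union}, and then take $T$ large. By Lemma~\ref{lem_wp}, it is overwhelmingly likely that $\xi=\xi^T$ is typical and has at most $\theta N$ unsettled half-edges, so that $\mathcal{C}_\xi$ occurs. It is thus overwhelmingly likely that the conclusion holds for the system of $\xi^T$.

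Given $W$ as in \eref{eq_bar}, obtain $W'$ by discarding the vertices of degree above $K$. Obtain $S'$ from $S(W)$ by discarding the neighbours of such vertices, and all vertices within distance one of a vertex with an unsettled half-edge. For small $\theta$, (U) gives $|S'|\ge|S(W)|-2\delta N$, and $|W'|\ge\epsilon N/2$.

Let $v\in S'$. Its half-edge towards a neighbour in $A_0$ has type $(1,0)$, so $n_v\ge2$. Every warning at $v$ arrives along an edge, because $v$ is unblocked. The other half of this edge has type $(0,1)$, so its vertex lies in $A_0$ and hence in $W'$. Therefore $(W',S')$ is closed and $|S'|\le|W'|-3\delta N$, which gives \eref{eq_bar}.
\end{proof}

\subsection{Pruning and LR}

\begin{lemma}\label{lem_out}
For each $\epsilon>0$ and every large fixed $T$, the decomposition of $G$ in Lemma~\ref{lem_dec} has the following property w.h.p. The quantities
\[
|A\triangle A_0|,\quad d(R),\quad |A|,\quad d(A),\quad |F|,
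\]
divided by $N$, are within $\epsilon$ of $0$, $0$, $\phi(1-X)$, $cX(1-X)$ and $cX^2$, respectively. In particular, $\alpha(G)\ge(\aRS-o(1))N$ w.h.p.
\end{lemma}

\begin{proof}
Call a set \emph{negligible} if, for each $\epsilon>0$ and all large fixed $T$, it has at most $\epsilon N$ vertices w.h.p. By (U), neighbourhoods of bounded radius of negligible sets are negligible.

Each removal in the pruning of $A_0$ is caused by a vertex which thereby loses its last neighbour in the set. These vertices are distinct. Hence the set $W$ of the first $i$ removed vertices satisfies $|S(W)|\ge i$. By Lemma~\ref{lem_bar}, $A_0\setminus A_1$ is negligible.

Fix $r$. All vertices $u$ outside a negligible set have the following property: the ball of radius $2r+5$ around $u$ is a tree containing no unsettled half-edge and no vertex of $A_0\setminus A_1$. Within distance $2r+3$ of such a vertex, \eref{eq_wp} shows that $A_1=\{n_v=0\}$ and $\partial A_1=\{n_v\ge2\}$, where $n_v=n_v(\xi^T)$. Thus $V(G_1)$ coincides there with $F_0=\{n_v=1\}$. Each $v\in F_0$ there is paired with a vertex $v'\in F_0$ by its unique half-edge of type $(1,1)$.

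Suppose that $u\in F_0$ and that $F_0$ contains no path $v_0,v_0',\ldots,v_r,v_r'$ with $v_0=u$. Then $u\notin A'$. Otherwise $u'$ would have a second neighbour $v_1\in A'$, then $v_1'$ would have a second neighbour $v_2\in A'$, and so on. Also $u\notin R$. Indeed, the shorter paths of this form make up a finite tree, and the last vertex of each maximal path is a leaf of $G_1$. So LR can delete the pairs of this tree from the outside inwards, ending with $\{u,u'\}$.

All messages entering a path $v_0,\ldots,v_r'$ in $F_0$ from outside are 0. In the limiting tree, the expected number of paths from the root with $2r+2$ vertices and with this property is
\[
\phi'(1-X)\,g'(1-X)^{2r}g(1-X)=cX^2\kappa^{2r}.
\]
Since $r$ is arbitrary, $A'\cup R$ is negligible. By Lemma~\ref{lem_dec}, so are $A\triangle A_0$ and $F\triangle F_0$. The five estimates now follow from Lemma~\ref{lem_wp} and (U). Finally, $\alpha(G)\ge|A|+|F|/2$.
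\end{proof}

\subsection{Interpolation across the barrier}

We can now pass from local to global optimality.

\begin{lemma}\label{lem_int}
We have $\alpha(G)/N\to\aRS$ in probability. For each $\epsilon\in(0,\epsilon_0/3)$ and every large fixed $T$, w.h.p.\ all maximum independent sets $I$ of $G$ satisfy $|A_0\setminus I|\le3\epsilon N$.
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma~\ref{lem_bar} and put $D=\lfloor\delta N/2\rfloor$. In a partial graph $\omega$, give each independent set $I$ the score
\[
|I|+D\,\mathbf{1}\{|A_0(\omega)\setminus I|\ge2\epsilon N\}.
\]
Let $f(\omega)$ be the maximum score and put $\Phi(j,s)=\E f(G(j,s))$.

Suppose that $\omega$ satisfies \eref{eq_bar}. Call $I$ \emph{intermediate} if $W=A_0\setminus I$ has size in $[\epsilon N,3\epsilon N]$. Since $I\cap\partial A_0\subset S(W)$, the independent set $A_0\cup(I\setminus\partial A_0)$ then has at least $|I|+\delta N$ vertices. An intermediate set therefore scores at most $f(\omega)-\delta N/2$, with or without the reward $D$.

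Obtain $\omega'$ from $\omega$ by pairing two free half-edges or by marking one. Its independent sets are independent in $\omega$. By (U), $A_0$ changes in only $o(N)$ vertices. So the reward of a non-intermediate set does not change, even if one of its vertices is deleted. Scores are integers, and deleting one vertex always restores independence. It follows that $f(\omega')=f(\omega)$ if some maximizer for $\omega$ remains independent, and $f(\omega')=f(\omega)-1$ otherwise.

Let $V_*$ be the intersection of all maximizers for $\omega$, and let $\beta$ be the fraction of free half-edges which lie at $V_*$. Assume that at least $\Delta/2$ half-edges are free. A random new edge lowers $f$ exactly when both ends lie in $V_*$, which has probability $\beta^2+O(1/\Delta)$. A random new mark lowers $f$ with probability $X\beta$. Since \eref{eq_bar} is overwhelmingly likely and $0\le f\le2N$, we obtain, uniformly,
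\begin{equation}
\fl \frac{\Phi(j+1,s)+\Phi(j,s)}2-\Phi(j,s+1)=\E\Bigl[X\beta-\frac{\beta^2}2\Bigr]+o(1)\le\frac{X^2}2+o(1). \label{eq_step}
\end{equation}

Start from $(j,s)=(0,m-\Delta)$. There are no edges, so $A_0$ is the set of unblocked vertices. As $D<2\epsilon N$, we have $f=|A_0|$ and $\Phi=N\phi(1-X)+o(N)$. At each step decrease $s$ by one, and increase $j$ by one with probability $1/2$. The number of free half-edges performs a simple random walk from $\Delta$. It stays within $\Delta/3$ of its starting point, except with probability $\exp\{-\Omega(m^{1/3})\}$, and we may discard this event. Summing \eref{eq_step} shows that the final partial graph $\omega$, which has no marks, satisfies
\[
\E f(\omega)\le N\phi(1-X)+mX^2/2+o(N)=N\aRS+o(N).
\]

Pair its remaining free half-edges uniformly to obtain $G$. Then $f(\omega)\ge\alpha(G)$, while $\alpha(G)\ge N\aRS-o(N)$ w.h.p.\ by Lemma~\ref{lem_out}. Hence both $f(\omega)/N$ and $\alpha(G)/N$ tend to $\aRS$ in probability. By (U), $A_0(G)$ and $A_0(\omega)$ differ in $o(N)$ vertices. An independent set $I$ of $G$ with $|A_0(G)\setminus I|>3\epsilon N$ thus earns the reward in $\omega$. W.h.p., all such sets satisfy $|I|\le f(\omega)-D<\alpha(G)$.
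\end{proof}

\subsection{Exact optimality}

Call a decomposition \emph{$\theta$-close} if $d(A)/m$, $|F|/m$ and $d(R)/m$ are within $\theta$ of $X(1-X)$, $X^2$ and $0$. The following lemma is proved in the Appendix. It covers all close decompositions at once, so the history of the algorithm plays no role.

\begin{lemma}\label{lem_count}
There are $\theta>0$ and $\rho<1$ such that the following holds with probability $1-O(\rho^\ell+N^{-1/2})$, uniformly in $\ell$. In every $\theta$-close decomposition, $G[R]$ and all reduced pairs with $|W|\le\epsilon_0N$ are disjoint unions of cycles, and each of these graphs has at most $\ell$ edges.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Take $\epsilon=\epsilon_0/4$ and $T$ large. By Lemma~\ref{lem_out}, w.h.p.\ the decomposition of Lemma~\ref{lem_dec} is $\theta$-close and $|A\setminus A_0|\le\epsilon N$. Lemma~\ref{lem_int} gives the limit of $\alpha(G)/N$ and condition (a) of Theorem~\ref{thm_det} with $K=\epsilon_0N$. Lemma~\ref{lem_count} with $\ell=m$ gives condition (b) w.h.p., so the output is optimal. The same lemma with fixed $\ell$ gives the last assertion.
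\end{proof}

\section{Thresholds of RS and LP}\label{sec_thr}

For every $p$ of finite mean, $\alpha(G)/N$ converges in probability to a limit $\alpha(p)$, which is continuous in $p$ for the Wasserstein distance~\cite{Salez}. We first show that the stability condition is sharp. The perturbation is in the spirit of Toninelli's argument for the de Almeida--Thouless line~\cite{Ton}.

\begin{theorem}\label{thm_rs}
If $\kappa\le1$, then $\alpha(p)=\aRS$. If $\kappa>1$, then $\alpha(p)<\aRS$, and the limiting fraction of unsettled half-edges is bounded away from zero uniformly in $T$.
\end{theorem}

\begin{proof}
Suppose that $\kappa\le1$. Adding vertices of degree one replaces $g$ by $(1-\epsilon)g+\epsilon$. This increases $X$, so the new stability parameter is at most $(1-\epsilon)\kappa<1$. Apply Theorem~\ref{thm_main} and let $\epsilon\to0$.

Suppose that $\kappa>1$. With $\tau=1$, the map $u_t\mapsto u_{t+1}$ in \eref{eq_u} is increasing and has slope $\kappa$ at zero. Since $u_0=X(1-X)>0$, we have $\inf_tu_t>0$.

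For the value we use the 1RSB bound of Lelarge and Oulamara~\cite[Theorem 2]{LO}. For the hard-core model with bounded degrees, $\lambda>1$ and $0<\mu<1$, it states that
\[
\fl \mu\,\alpha(p)\ln\lambda\le\E\ln\E'\Bigl(1+\lambda\prod_{i=1}^k(1-\pi_i)\Bigr)^\mu-\frac c2\,\E\ln\E'(1-\pi_1\pi_2)^\mu .
\]
Here $\E$ averages over $k\sim p$ and over i.i.d.\ random laws on $(0,1)$, and $\E'$ averages over independent $\pi_i$ drawn from these laws. Let $a_i\in[0,1]$ be i.i.d., and take $\pi_i=1-1/\lambda$ with probability $a_i$ and $\pi_i=1/\lambda$ otherwise. Put $\mu=y/\ln\lambda$ with $y>0$, and let $\lambda\to\infty$. With $P=\prod_{i\le k}(1-a_i)$ and $Q=a_1a_2$, we obtain
\[
y\,\alpha(p)\le\E\ln\{1+(\rme^y-1)P\}-\frac c2\,\E\ln\{1-(1-\rme^{-y})Q\}.
\]
By continuity this holds for all $p$ of finite mean.

For small $u>0$, choose $a_i$ with $\E a_i=X$ and $\E a_i(1-a_i)=u$. Expanding in $y$ gives $\alpha(p)\le\aRS+y\,\Gamma(u)/2+O(y^2)$, where
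\begin{eqnarray*}
\Gamma(u)&=\E P(1-P)-\frac c2\,\E Q(1-Q)\\
&=\phi(1-X)-\phi(1-X-u)-\frac c2(2Xu-u^2)\\
&=\frac c2(1-\kappa)u^2+O(u^3).
\end{eqnarray*}
Take $u$ so small that $\Gamma(u)<0$, and then take $y$ small.
\end{proof}

The region of LP is described by the function
\[
\Lambda(t)=\frac12\{\phi(1-t)+\phi(1-g(1-t))+ct\,g(1-t)\},\qquad0\le t\le1.
\]
Direct calculation gives $\Lambda(X)=\aRS$ and
\begin{equation}
\fl \Lambda'(t)=\frac c2g'(1-t)\{g(1-g(1-t))-t\},\qquad\Lambda''(X)=\frac c2\kappa(\kappa^2-1). \label{eq_lam}
\end{equation}

\begin{theorem}\label{thm_lp}
The gap $x_c^{\mathrm{IP}}(G)-x_c^{\mathrm{LP}}(G)$ tends to zero in probability if and only if $X$ is a global maximizer of $\Lambda$.
\end{theorem}

\begin{proof}
By K\H{o}nig's theorem, $2Nx_c^{\mathrm{LP}}(G)$ is the matching number of the bipartite double cover of $G$. This graph has $2N$ vertices and the same local limit as $G$. For graphs with this limit, the matching number per vertex tends to $1-\max\Lambda$~\cite[Theorem 2]{BLS}. The limiting gap is therefore
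\[
\{\max\Lambda-\Lambda(X)\}+\{\aRS-\alpha(p)\}.
\]
Both terms are nonnegative. If the first vanishes, then $\kappa\le1$ by \eref{eq_lam}, and the second vanishes by Theorem~\ref{thm_rs}.
\end{proof}

Thus LP needs $X$ to be a global maximum of $\Lambda$, whereas a nondegenerate local maximum suffices for the exact algorithm.

\section{Examples: failure of LR and convex relaxations}\label{sec_ex}

\subsection{Bimodal and scale-free networks}

Let $p_3=9/10$ and $p_{13}=1/10$, so that $c=4$ and $g(x)=(27x^2+13x^{12})/40$. Since $g(0.685)>0.315$, we have $1-X<0.685$ and $\kappa<g'(0.685)<0.99$. The value $\aRS$ is the minimum of the convex function $\phi(1-x)+cx^2/2$, and $x=0.32$ gives $\aRS<0.4885$. The algorithm therefore finds a minimum cover, of ratio above $0.5115$, although $x_c^{\mathrm{LP}}\le1/2$.

These inequalities survive the addition of a small fraction of leaves. The LR core is then still extensive, because it always has at least $N(x_c^{\mathrm{IP}}-x_c^{\mathrm{LP}})$ vertices. Hence $p_1>0$ does not force the thresholds of LR, LP and BP to coincide, contrary to the conclusion drawn in~\cite{TH} from local stability.

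Theorem~\ref{thm_main} needs no second moment, so it also applies to the scale-free configuration models of~\cite{TH}. For their family with exponent $2.56$, the numerical thresholds given there show that LP fails while $\kappa<1$ for $7.07\lesssim c\lesssim7.133$. The predicted phase, solved by message passing but by neither LR nor LP, is thus confirmed.

\subsection{Semidefinite relaxations}

The degree-$r$ sum-of-squares (SoS) bound on $\alpha(G)$ is the maximum of $\tilde{\E}\sum_vx_v$ over degree-$r$ pseudo-expectations satisfying $x_v^2=x_v$, and $x_ux_v=0$ on edges. For fixed even $r$ and large constant $d$, this bound is w.h.p.\ at least $c_rn/\sqrt d$ on the Erd\H{o}s--R\'enyi graph $G(n,d/n)$, where $c_r>0$ depends only on $r$~\cite{KPX}.

\begin{theorem}
For each even $r$ and each $\epsilon>0$ there is a sparse random graph ensemble on which, w.h.p., the algorithm returns a minimum cover, $x_c^{\mathrm{IP}}\ge(2-\epsilon)x_c^{\mathrm{LP}}$, and the degree-$r$ SoS bound exceeds $\alpha(G)/\epsilon$.
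\end{theorem}

\begin{proof}
Let $d$ be a large integer. Give weight $w_v=d^{3/4}$ to a fraction $d^{-2/3}$ of the vertices and weight $d$ to the others. Join $u$ and $v$ independently with probability $w_uw_v/(w_uw_v+\sum_iw_i)$. Given its degrees, this graph is a uniform simple graph. Its degrees have bounded second moment and a mixed Poisson limit~\cite{BDM}, with
\[
g(1-x)=a\,\rme^{-d^{3/4}x}+(1-a)\rme^{-dx},\qquad c\sim d,\qquad a\sim d^{-11/12}.
\]
For large $d$ we have $a/2<X<2a$. Consequently
\[
\kappa\le ad^{3/4}+d\,\rme^{-da/2}<1,\qquad\aRS\le d^{-2/3}+\rme^{-da/2}+2ca^2=O(d^{-2/3}).
\]
Theorem~\ref{thm_main} and $x_c^{\mathrm{LP}}\le1/2$ give the first two assertions. The $n$ vertices of weight $d$ induce a graph which can be coupled to lie inside $G(n,2d/n)$. A pseudo-expectation for the latter, extended by zero, is feasible for $G$. The SoS bound is therefore $\Omega(N/\sqrt d)$, which exceeds $\alpha(G)$ by a factor $\Omega(d^{1/6})$.
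\end{proof}

\section{Summary and discussions}

We have shown that the single parameter $\kappa=g'(1-X)$ decides the validity of the RS solution of min-VC for every degree distribution of finite mean. For $\kappa<1$ a true optimum is found in linear time, and the ground states are connected by moves whose size is bounded in probability. The clustering of ground states before the instability, left as a possibility in~\cite{TH}, therefore never occurs. Neither an extensive LR core nor an integrality gap implies that an optimum is hard to find.

Some questions remain. We have not proved computational hardness for $\kappa>1$, and at $\kappa=1$ we obtain only the limiting value. The algorithm also gives no certificate of optimality. The last example suggests that efficient certification has its own threshold inside the RS phase. Finally, the bipartite double cover shows that a stable fixed point need not be optimal when edges are placed according to vertex types. An extension to networks with degree correlations may therefore need a condition on their mixing pattern.

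\appendix
\section{Counting decompositions}

Here we prove Lemma~\ref{lem_count}. The main point is that the expected number of $\theta$-close decompositions is $O(1)$. Throughout, $\theta$ is small and $N$ is large in terms of $\theta$.

\paragraph{Labellings.}
A \emph{labelling} consists of a vertex set $R$, a set $J$ of half-edges, and values $\xi_h\in\{0,1\}$ at the vertices outside $R$. The set $J$ must contain at least two half-edges at each vertex of $R$ and none elsewhere. Outside $R$ we define $\eta_h$ by \eref{eq_wp}, and on $R$ we put $\xi_h=\eta_h=0$. The labelling is \emph{compatible} with $G$ if $\xi_h=\eta_{\bar h}$ for all $h$ and $J$ is paired within itself.

A decomposition gives a compatible labelling. Take for $J$ the half-edges of $G[R]$, and put $\xi_h=1$ exactly when $\bar h$ lies at $A$ or $h$ belongs to the matching of $F$. Outside $R$, the sets $A$, $F$ and $C$ are recovered as $\{n_v=0\}$, $\{n_v=1\}$ and $\{n_v\ge2\}$. It suffices to consider labellings with
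\begin{equation}
\sum_h\xi_h=\sum_h\eta_h=xm,\qquad\sum_h\xi_h\eta_h=qm,\qquad|J|=2j, \label{eq_par}
\end{equation}
where $|x-X|\le2\theta$, $|q-X^2|\le\theta$ and $2j\le\theta m$. Put
\[
\sigma=X^2(1-X)^2,\qquad r=q-x^2,\qquad b=\frac1m\sum_vd_v(1-x)^{d_v-1}-x.
\]
Both $r$ and $b$ are $O(\theta)$.

The numbers of half-edges of the four types are $m_{11}=qm$, $m_{10}=m_{01}=(x-q)m$ and $m_{00}=(1-2x+q)m$. By Stirling's formula, a labelling with $qm$ even is compatible with probability
\begin{eqnarray}
\fl\frac{(m_{11}-1)!!\,m_{10}!\,(m_{00}-2j-1)!!\,(2j-1)!!}{(m-1)!!}\nonumber\\
\le O(\sqrt m)\,\rme^{-mH(x)+m\mathcal{I}/2}\left(\frac{2j}{\rme(m_{00}-2j)}\right)^j. \label{eq_comp}
\end{eqnarray}
Here $\mathcal{I}=(1+O(\theta))r^2/(2\sigma)$ is the mutual information between the two coordinates of the type. For odd $qm$ the probability is zero.

\paragraph{Exponential tilting.}
For each vertex define
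\[
U_v=\sum_{h\ \mathrm{at}\ v}(\xi_h-x)(\eta_h-x),\qquad V_v=\sum_{h\ \mathrm{at}\ v}(\eta_h-x).
\]
Under \eref{eq_par} their totals are $rm$ and $0$. Now let the $\xi_h$ be independent Bernoulli($x$) variables, with $\eta$ given by \eref{eq_wp} everywhere. Then $\E U_v=0$ and $\sum_v\E V_v=bm$. The diagonal terms of $\sum_v\E U_v^2$ add up to $(\sigma+O(\theta))m$. Each ordered pair of distinct half-edges at $v$ contributes $x^2(1-x)^2(1-x)^{d_v-2}$. Hence
\begin{equation}
\sum_v\E U_v^2=\sigma(1+\kappa+O(\theta))m. \label{eq_var}
\end{equation}

Let $Z_v=\E\exp(\lambda_1U_v+\lambda_2V_v)$. We claim that the derivatives of $\ln Z_v$ up to third order are $O(d_v)$ near $\lambda=0$, uniformly in $d_v$. If all $\eta_h$ were zero, $Z_v$ would equal $\zeta^{d_v}$, where $\zeta=\E\exp\{-\lambda_1x(\xi_h-x)-\lambda_2x\}$. Only the event $n_v\le1$ changes this value, so
\[
|Z_v\zeta^{-d_v}-1|\le2(1+d_v)(1-x)^{d_v-1}\rme^{O(|\lambda|d_v)}.
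\]
The analytic function $Z_v\zeta^{-d_v}-1$ is thus uniformly bounded on a fixed complex neighbourhood of $0$, and it vanishes at $0$. On a smaller fixed neighbourhood, $\ln Z_v$ is analytic and $O(d_v)$. Cauchy's estimates prove the claim.

Choose $\lambda_1=r/(2\sigma)$ and $\lambda_2=-\tau b$, with a small constant $\tau>0$. By \eref{eq_var} and Taylor expansion,
\begin{eqnarray}
\Psi&:=\frac{\mathcal{I}}2-\lambda_1r+\frac1m\sum_v\ln Z_v\nonumber\\
&=-\frac{1-\kappa+O(\theta)}{8\sigma}r^2-\tau b^2+O(\tau|rb|+\tau^2b^2)\le-\gamma(r^2+b^2) \label{eq_psi}
\end{eqnarray}
for some $\gamma>0$, because $\kappa<1$.

Let $\mathbb{Q}$ be the product measure over vertices which gives the messages at $v$ the probability $x^{n_v}(1-x)^{d_v-n_v}\rme^{\lambda_1U_v+\lambda_2V_v}/Z_v$. Let $t_v$ be the same expression evaluated at $\xi=\eta=0$. Since $|U_v|,|V_v|\le d_v$, we have $t_v\le(1-X+O(\theta))^{d_v}$. For given $(x,q,R,J)$, the number of labellings is exactly
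\begin{equation}
\rme^{mH(x)-\lambda_1rm}\prod_vZ_v\prod_{v\in R}t_v\cdot\mathbb{Q}(\mathcal{S}), \label{eq_num}
\end{equation}
where $\mathcal{S}$ is the event that the vertices outside $R$ produce the three sums in \eref{eq_par}.

\paragraph{A local limit bound.}
We show that $\mathbb{Q}(\mathcal{S})=O(N^{-3/2})$. A vertex of degree $k$ contributes to $(\sum\xi,\sum\eta,\sum\xi\eta)$ the vector $(0,k,0)$ if $n_v=0$, the vector $(1,1,1)$ if $n_v=1$, and $(n_v,0,0)$ otherwise. If $p_k>0$ for some $k\ge3$, the differences of its possible values include the linearly independent vectors $(1,1-k,1)$, $(1,-1,-1)$ and $(1,0,0)$. Otherwise $p_2>0$, and $\kappa<1$ forces $p_1>0$. We then use $(1,-1,1)$, $(1,-1,-1)$ and $(1,0,1)$.

Reserve three disjoint groups of $\lfloor\epsilon'N\rfloor$ vertices of these degrees outside $R$, one group for each difference. Here $\epsilon'>0$ is a small constant. Condition on everything except the choice between the two relevant values, at those reserved vertices which take one of them. Except with exponentially small probability, the total is then a translate of a combination of the three differences whose coefficients are independent binomial variables of variance $\Omega(N)$. Each value has probability $O(N^{-3/2})$. This bound holds conditionally on all unreserved vertices.

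A labelling defines a bipartite system between $A$ and $C$, with $M=m_{10}$. Under $\mathbb{Q}$, the three left-hand sides in \eref{eq_reg} are sums of independent variables. Their means divided by $N$ exceed \eref{eq_slack} by at most $O(\theta)$. Their variances are $O(N)$, because $z^2(1-X)<1$. The reserved vertices contribute only $O(\epsilon'N)$. An irregular system thus requires a deviation of order $N$ among the unreserved vertices, and Chebyshev's inequality gives
\begin{equation}
\mathbb{Q}(\mathcal{S}\mbox{ holds and the system is irregular})=O(N^{-5/2}). \label{eq_irr}
\end{equation}

\paragraph{Summation.}
Apply \eref{eq_coef} with $w_{v,i}=\binom{d_v}it_v$ and $B=\kappa'(1-X)^2m$. The sum of $\prod_{v\in R}t_v$ over all $(R,J)$ with $|J|=2j$ is at most $(\rme B/2j)^j\exp\{O(j^{3/2}N^{-1/2})\}$, where this is read as 1 for $j=0$. Since $m_{00}-2j=((1-X)^2+O(\theta))m$, its product with the last factor of \eref{eq_comp} is at most $\rho^j$ for some $\rho<1$.

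Combining \eref{eq_comp}, \eref{eq_psi} and \eref{eq_num}, the expected number of compatible labellings with a given $j$ is at most
\[
O(N^{-1})\,\rho^j\sum_{x,q}\rme^{-\gamma m(r^2+b^2)}=O(\rho^j).
\]
Indeed, $x$ and $q$ are multiples of $1/m$, and $b$ is a function of $x$ with derivative at most $-1$, so the double sum is $O(m)$.

The expected total number is therefore $O(1)$, and labellings with $j>\ell$ contribute $O(\rho^\ell)$. Those in which some vertex has at least three half-edges in $J$ contribute $O(N^{-1/2})$, by the remark after \eref{eq_coef}. This proves the assertion about $G[R]$. Labellings with an irregular system contribute $O(1/N)$ by \eref{eq_irr}. For each remaining labelling, conditionally on compatibility, the edges between $A$ and $C$ form a uniform bijection. By Lemma~\ref{lem_bip}(a), a reduced pair violating the assertion then exists with probability $O(\rho^\ell+N^{-1/2})$, after increasing $\rho$ if necessary. Multiplying by the expected number $O(1)$ of labellings completes the proof.\hfill$\square$

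\end{document}
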